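# LIVE: Certifying the Correct Answer from Sampled Answers and Their Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistency queries a language model several times and returns the most frequent answer. Confidence-weighted variants such as CGES (Aghazadeh et al., 2025) aim to recover a correct answer that is in the minority. Their guarantees assume either that errors are spread uniformly or that the weighted vote already favors the truth. We determine when one answer and one calibrated confidence per call reveal the truth if the pattern of errors is **arbitrary and unknown**.

With three or more candidates, calibration is not enough: under greedy decoding, no aggregation rule always works. If the answer is instead sampled from the model's posterior and reported with its probability $c$, the truth is recoverable whenever the reasoning traces identify it. Essentially only one vote weight achieves this, namely $\log(c)/c$. We turn this weight into a stopping rule, LIVE, that certifies the correct answer with error at most $\delta$ without knowing the candidate set. For $K\ge3$ candidates at squared Hellinger separation $\Delta$, the minimax number of calls is

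$$\Theta\!\left(\frac{K\log^2(1/\Delta)}{\Delta^2}\,\log\frac K\delta\right),$$

whether or not the error pattern is known.

## 1 Introduction

Repeated sampling is a standard way to improve the reasoning of large language models (LLMs). Self-consistency (SC; Wang et al., 2023) draws several responses and takes a plurality vote. More calls locate the model's most frequent answer more precisely, but they do not help when that answer is wrong.

Confidence scores are meant to repair this. Confidence-Guided Early Stopping (CGES; Aghazadeh et al., 2025) gives a response with confidence $c$ the weight $\log\frac{c(K-1)}{1-c}$, and stops when one of the $K$ candidates is far enough ahead. It has two guarantees. The first assumes that all wrong answers are equally likely. The second assumes *positive drift*, meaning that the truth has the largest expected weighted vote. Apart from ties, this assumption is equivalent to the desired conclusion. Neither result says whether good confidences suffice when errors concentrate on a few plausible answers, as they do in reasoning models (Althoubi, 2026).

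We answer this question while keeping the conditional independence and uniform prior used by CGES. The answer depends on how the response is decoded. Table 1 shows a perfectly calibrated model whose greedy reports cannot distinguish the truth from a rival. Sampled reports from the same model can.

| Trace | Likelihood if 1, 2, 3 is correct | Posterior | Greedy report |
|---|---|---|---|
| $z_1$ | $2/5,\ 1/5,\ 1/5$ | $1/2,\ 1/4,\ 1/4$ | answer 1, confidence $1/2$ |
| $z_2$ | $2/5,\ 3/5,\ 1/5$ | $1/3,\ 1/2,\ 1/6$ | answer 2, confidence $1/2$ |
| $z_3$ | $1/5,\ 1/5,\ 3/5$ | $1/5,\ 1/5,\ 3/5$ | answer 3, confidence $3/5$ |

*Table 1: When answer 1 is correct, greedy decoding reports answers 1 and 2 equally often and equally confidently. With sampled answers, the weight $\log(c)/c$ favors answer 1 by $\frac25\log\frac43$ per call.*

We make four contributions.

- **The weight.** For sampled answers, $\log(c)/c$ has positive drift under every error pattern with full support. Its drift equals that of a likelihood-ratio test that sees the complete traces. It is essentially the only such weight (Theorem 2).
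- **A certificate of correctness at the optimal cost.** *Log-confidence Importance-weighted Voting with Early stopping* (LIVE) returns a wrong answer with probability at most $\delta$. We bound its number of calls and prove a matching minimax lower bound (Theorems 3 and 4).
- **The limits of calibration.** Calibrated confidence can fail to identify the truth under greedy decoding and at every temperature other than one. With no information about the decoder, the truth can be certified exactly when its expected reported odds exceed one (Theorems 5 and 6).
- **A separation from existing rules.** On one calibrated model, the limiting accuracy of CGES is at most $2/K$ and that of SC is $O(\log K/K)$. LIVE reaches $1-\delta$ (Proposition 8).

## 2 Related Work

Several recent methods stop SC with a statistical certificate. They certify a mode (Cordero-Encinar and Duncan, 2025), a possibly confidence-weighted mode (Ota et al., 2026), or a majority (Singh and Ray Chowdhury, 2026). Huang et al. (2026) observe the whole answer distribution of each trace and also target the mode. These are statements about what the model prefers. Our certificate is about the correct answer, so it needs an assumption linking the model to the truth.

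Log-odds weights are optimal under symmetric errors (Nitzan and Paroush, 1982; Ai et al., 2025), and CGES applies them to individual responses. For general errors, Chierichetti and Kleinberg (2011) show that plurality can succeed if voters tailor their strategies to the signal distributions. They also prove a lower bound, quartic in their separation parameter, for plurality under scoring-rule strategies. Theorem 4 has a similar form but applies to every aggregation rule. Prelec et al. (2017) show that votes and posteriors cannot determine the truth when the prior is unknown. Our impossibility results hold with a known prior.

We use several established tools. Our score is an inverse-probability estimate (Horvitz and Thompson, 1952) of the logarithmic opinion pool (Genest and Zidek, 1986). Its uniqueness parallels the characterization of the logarithmic score by locality (Bernardo, 1979). LIVE tests by betting (Ramdas et al., 2023). It divides its error budget by order of first appearance, as Singh and Ray Chowdhury (2026) do, and its analysis uses a probability-weighted union bound, as in Ota et al. (2026).

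## 3 Sampling-Probability Approach

### 3.1 Setting and Notation

A question has candidates $[K]=\{1,\dots,K\}$, with $K\ge2$, of which $I$ is correct. Call $t$ produces a reasoning trace $Z_t$, an answer $R_t\in[K]$, and a confidence $C_t\in(0,1]$. The aggregator sees only the *reports* $(R_t,C_t)$.

A *structure* is an arbitrary tuple $(P_1,\dots,P_K)$ of trace distributions. It has *full support* if these are mutually absolutely continuous. We use four assumptions.

1. **Independent calls.** Given $I=i$, the calls are i.i.d. and $Z_t\sim P_i$.
2. **Uniform prior.** The posterior after one trace is $\pi_a=dP_a/d\nu$, where $\nu=\sum_jP_j$.
3. **Calibrated confidence.** A possibly randomized *decoder* computes $R_t$ from $Z_t$, and $C_t=\pi_{R_t}(Z_t)$.
4. **Sampled answers.** The decoder outputs $a$ with probability $\pi_a(Z_t)$.

Assumption 3 gives the usual calibration identity $\mathbb P(I=R_t\mid R_t,C_t)=C_t$. Conversely, reports that satisfy this identity fit Assumption 3 with $Z_t=(R_t,C_t)$. The ideal model of CGES satisfies Assumptions 1–3 and adds uniform errors. We add Assumption 4 instead, which restricts the decoder and leaves the structure free.

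We write $\mathbb P_i$ and $\mathbb E_i$ when $i$ is correct, and drop the index $t$ for a single call. The separation of two candidates is the squared Hellinger distance

$$H_{ij}=1-\int\sqrt{\pi_i\pi_j}\,d\nu .$$

If $H_{ij}=0$, even complete traces cannot distinguish them. The *drift* of a weight $w$ is

$$\mu_{ij}(w)=\mathbb E_i\big[(\mathbf 1\{R=i\}-\mathbf 1\{R=j\})\,w(C)\big].$$

Finally, $x\vee y=\max\{x,y\}$ and $\log_+x=\log(x\vee1)$.

### 3.2 Likelihood-Ratio Framework

The aggregator only sees data generated under the true answer. The following lemma describes what the model implies about those data.

**Lemma 1 (Posterior ratios).** *Let $r_j=\pi_j/\pi_i$.*

*(a) Under $P_i$, we have $\pi_i>0$ almost surely, and*

$$\mathbb E_i r_j\le1,\qquad \mathbb E_i[1/\pi_i]\le K,\qquad 2H_{ij}=(1-\mathbb E_ir_j)+\mathbb E_i(1-\sqrt{r_j})^2. \tag{1}$$

*(b) Conversely, let $\Lambda$ be a finitely supported law on probability vectors $p$ with $p_i>0$. If $\mathbb E_\Lambda[p_j/p_i]\le1$ for all $j$, then $\Lambda$ is the law of $\pi$ under $P_i$ in a structure with finitely many traces. The structure has full support if all the vectors are positive and all the inequalities are equalities.*

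**Proof Sketch.** The ratio $r_j$ is a likelihood ratio. For the converse, use it to define $P_j$. See Appendix A.

Under Assumption 4, any function $h$ with $h(0)=0$ satisfies

$$\mathbb E\left[\mathbf 1\{R=a\}\,\frac{h(C)}{C}\;\middle|\;Z\right]=h(\pi_a). \tag{2}$$

The reports thus reveal the marginal law of each coordinate of $\pi$, although no report contains two coordinates. A report's expected score is always a sum of one-coordinate terms. The logarithm turns the ratio in (1) into such a sum.

### 3.3 Algorithm for Certified Stopping

The weight $\log(c)/c$ is unbounded, so a finite-sample rule must truncate it. For $\epsilon>0$, define

$$g_\epsilon(x)=\log_+(x/\epsilon),\qquad f_\epsilon(x)=g_\epsilon(x)+\min\{1,x/\epsilon\}.$$

These functions satisfy $f_\epsilon(x)-g_\epsilon(y)\le x/y$ (Lemma 9). The evidence of call $t$ for $a$ against $j\ne a$ is

$$Y_t^{a,j}(\epsilon)=\frac{\mathbf 1\{R_t=a\}f_\epsilon(C_t)-\mathbf 1\{R_t=j\}g_\epsilon(C_t)}{C_t}-1. \tag{3}$$

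By (1) and (2), its mean is at most zero when $j$ is correct, for every $\epsilon$ and every $K$.

**Algorithm 1 (LIVE).** The only input is $\delta\in(0,1)$. Let $\omega_n=1/(n(n+1))$, and let $\bot$ be a symbol that is never reported. For $m=1,2,\dots$:

1. Query the model. If its answer $a$ is new, set $T_a=m$ and let $n_a$ be the number of distinct answers seen so far.
2. For each seen $a$, and each $j\ne a$ that is seen or equals $\bot$, compute
$$W_m(a,j)=\omega_{n_a}\max_{1\le k,l\le m}\ \omega_k\omega_l\prod_{t=T_a+1}^m\Big(1+2^{-k-l}\,Y_t^{a,j}(2^{-k})\Big).$$
3. If some $a$ has $W_m(a,j)\ge1/\delta$ for all these $j$, stop at $\tau=m$ and return $\hat I=a$.

We always have $W_m(a,j)\le W_m(a,\bot)$, with equality when $j$ is unseen. Step 3 therefore tests $a$ against every other candidate in $[K]$, including those that have not appeared.

### 3.4 Theoretical Analysis: Sampled Answers

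We first identify the weights for which positive drift is automatic.

**Theorem 2 (The consistent weight).** *Let Assumptions 1–4 hold.*

*(a) For $w^\star(c)=\log(c)/c$ and every structure with full support,*

$$\mu_{ij}(w^\star)=\mathrm{KL}(P_i\,\|\,P_j).$$

*If $P_j\neq P_i$ for all $j\ne i$, the $w^\star$-weighted vote selects the truth $i$ for all large $m$, almost surely.*

*(b) Let $K\ge3$ and let $w:(0,1)\to\mathbb R$ be any function. Unless*

$$w(c)=\frac{\alpha\log c+\alpha'}{c}\quad\text{on }(0,1/2)$$

*for some $\alpha\ge0$ and $\alpha'\in\mathbb R$, there is a full-support structure with three traces in which $\mu_{12}(w)<0$.*

**Proof Sketch.** Part (a) follows from (2). For (b), three-trace structures force $h(c)=cw(c)$ to satisfy $\alpha(1-y/x)\le h(x)-h(y)\le\alpha(x/y-1)$. Only a logarithm fits between these bounds. See Appendix B.

**Interpretation.** The term $\alpha'/c$ adds the same expected score to every candidate, so a useful weight has $\alpha>0$. It is then negative and unbounded near zero. This excludes plurality and every other nonnegative or bounded weight. The CGES weight is also not of the required form.

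The main result is the finite-sample guarantee, together with its converse.

**Theorem 3 (Certified correctness).** *Let Assumptions 1–4 hold, and fix any structure and any truth $i$.*

*(a) LIVE satisfies $\mathbb P_i(\tau<\infty,\ \hat I\ne i)\le\delta$.*

*(b) Suppose $H_{ij}\ge\Delta>0$ for all $j\ne i$, and put $L=1+\log(16/\Delta)$. Let $\kappa\in[1,K]$ satisfy*

$$\mathbb E_i\min\{1/\pi_i,\ 16\kappa/\Delta\}\le\kappa,$$

*as $\kappa=K$ always does. Then, with an absolute implied constant,*

$$\mathbb E_i\tau=O\!\left(\frac{\kappa L^2}{\Delta^2}\,\log\frac{L\min\{K,\kappa/\Delta\}}{\delta}\right).$$

*(c) If $K$ and $\Delta$ are given, a version using one pair $(k,l)$ satisfies (a) and has $\mathbb E_i\tau=O\big(KL^2\Delta^{-2}\log(K/\delta)\big)$.*

**Proof Sketch.** Each product that bets against the truth is a supermartingale. For $\epsilon$ of order $\Delta/\kappa$, the evidence for $i$ against $j$ has mean at least $H_{ij}/2$ and second moment $O(\kappa L^2H_{ij}/\Delta)$. A rival can have large variance only when it is also well separated, so one stake works against all rivals. See Appendix C.

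The parameter $\kappa$ is an effective number of candidates. For example, if $\pi_i\ge p_0$ with probability at least $1-\Delta/32$, then $\kappa=\min\{K,2/p_0\}$ qualifies, and the cost is bounded independently of $K$. Part (a) also covers the event of stopping before the truth first appears, which the dynamic-support guarantee of CGES leaves open.

**Theorem 4 (Matching lower bound).** *There is an absolute $c_*>0$ with the following property. Let $K\ge3$, $0<\Delta\le2^{-11}$, and $0<\delta\le1/10$. There is a structure with $H_{ij}\ge\Delta$ for all $i\ne j$ such that, under Assumptions 1–4, every sequential rule with average error at most $\delta$ has*

$$\frac1K\sum_i\mathbb E_i\tau\ \ge\ c_*\,\frac{K\log^2(1/\Delta)}{\Delta^2}\,\log\frac K\delta .$$

*This holds even if the rule knows the structure.*

**Proof Sketch.** Spread the informative traces over $n\asymp\log(1/\Delta)$ dyadic confidence levels. At each level, some candidates are promoted by one step. In the marginal laws the promotions cancel, except at the two extreme levels. Uninformative traces mask those two levels, leaving divergence $O(\Delta^2/(Kn^2))$ per call. See Appendix D.

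Theorems 3(c) and 4 give the rate in the abstract. **Not knowing the error pattern costs only a constant factor in the worst case.** Reporting a single probability costs much more. With complete posterior vectors, maximizing their product needs only $m=\lceil\Delta^{-1}\log(K/\delta)\rceil$ calls, because

$$\mathbb P_i\Big(\prod_{t\le m}r_j(Z_t)\ge1\Big)\le(\mathbb E_i\sqrt{r_j})^m\le(1-\Delta)^m.$$

### 3.5 Theoretical Analysis: Calibration Alone

We now drop Assumption 4 and keep exact calibration.

**Theorem 5 (Other decoders lose the truth).** *Let Assumptions 1–3 hold, with either of these decoders:*

*(a) greedy decoding, $R=\arg\max_a\pi_a$, with $K\ge3$;*

*(b) sampling in proportion to $\pi_a^\beta$, for any $\beta\in(0,\infty)\setminus\{1\}$, with $K\ge4$.*

*Then there are two structures such that truth 1 in the first and truth 2 in the second produce the same law of reports. In both, the truth has positive separation from every other candidate. Consequently, no rule is correct with probability above $1/2$ in both, with any number of calls.*

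**Proof Sketch.** Construct a report law that is unchanged when the truth is swapped with a rival. Table 1 does this for (a). See Appendix E.

Some answers can still be certified with no information about the decoder. Call a rule *$\delta$-safe* if it sees only the reports and returns a wrong answer with probability at most $\delta$, for every $K$, structure, decoder, and truth allowed by Assumptions 1–3. For a given report law, define the expected reported odds of $a$ by

$$O_a=\mathbb E\left[\mathbf 1\{R=a\}\,\frac{C}{1-C}\right]\in[0,\infty].$$

**Theorem 6 (What calibration certifies).** *Let Assumptions 1–3 hold with truth $i$.*

*(a) There is one $\delta$-safe rule that stops almost surely whenever $O_i>1$.*

*(b) If $O_i\le1$, every $\delta$-safe rule returns $i$ with probability at most $\delta$.*

**Proof Sketch.** Every wrong answer has $O_a\le1$, which can be tested by betting. If $O_i\le1$ too, the same reports arise in a calibrated model whose true answer is never reported. See Appendix F.

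For example, suppose the reports follow the ideal law of CGES with constant confidence $c$. Then $O_i=c^2/(1-c)$. A rule that relies only on calibration can certify the answer exactly when $c>(\sqrt5-1)/2$.

### 3.6 Theoretical Analysis: Imperfect Probabilities

The certificate needs less than an exact posterior. Suppose that, for a given question, the calls produce i.i.d. probability vectors $q$, sample $R\sim q$, and report $C=q_R$.

**Proposition 7 (Weaker sufficient conditions).**

*(a) Let the truth be $i$, with $q_i>0$ almost surely. Suppose $\mathbb E[(q_j/q_i)^s]\le1$ for all $j$ and a known $s\in(0,1]$. Replace $g_\epsilon$ by $sg_\epsilon$ in LIVE, including inside $f_\epsilon$. Then the error is at most $\delta$. The rule stops almost surely if $\mathbb P(q_j\ne q_i)>0$ for all $j\ne i$. The moment condition holds for $q\propto\pi^\beta$ with any unknown $\beta\in(0,1/s]$.*

*(b) Let $X$ be a random question from an arbitrary population, with $I=I(X)$ uniform on $[K]$. Given $X$, let $q,q'$ be i.i.d. positive vectors, and let $\bar q$ be their normalized coordinatewise product. Suppose that, for every $a$,*

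$$\mathbb P(I=a\mid q)=q_a\qquad\text{and}\qquad\mathbb P(I=a\mid\bar q)=\bar q_a .$$

*Then the moment condition in (a) holds with $s=1$ for almost every individual question.*

**Proof Sketch.** For (a), apply the same inequalities to $s$-th powers. For (b), the two calibration conditions show that $\mathbb E[q_j/q_I\mid X]$ has mean one and variance zero. Using pairs of responses to measure such a variance follows Johnson et al. (2024). See Appendix G.

Part (a) covers overconfidence of the temperature-scaling type (Guo et al., 2017). It also contrasts with Theorem 5(b). For the same tempered sampler, reporting the *miscalibrated sampling probability* identifies the truth, while reporting the *calibrated posterior* may not.

## 4 Comparison with Existing Rules

Theorem 2 gives each existing weight a bad instance. For common weights, one structure defeats them on nearly every truth.

**Proposition 8.** *For every even $K\ge4$, there is a full-support structure with distinct $P_1,\dots,P_K$ on which, under Assumptions 1–4:*

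*(a) SC with uniform tie-breaking has accuracy at most $\frac2K(1+\log\frac K2)$ at every budget;*

*(b) every weighted vote with $cw(c)$ strictly convex has limiting accuracy at most $2/K$. This includes the CGES weight, $w(c)=c$, and the exponential weights of Taubenfeld et al. (2025);*

*(c) LIVE stops almost surely and has accuracy at least $1-\delta$.*

**Proof Sketch.** Arrange the candidates in two chains, in which each posterior probability equals the previous one plus mean-zero noise. Frequency cannot separate the truth from its successors, and a convex score prefers them. See Appendix H.

## 5 Conclusions

One answer and one number per call can certify the correct answer under an arbitrary, unknown pattern of errors. It suffices that the answer is sampled from the posterior and that the number is its sampling probability. The vote weight is then essentially forced, and the minimax cost is known up to a constant. Calibration alone certifies only answers whose expected reported odds exceed one.

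## Limitations

The results are theoretical. The constants are large, and we do not claim savings at budgets such as 16 calls. Assumption 4 concerns the probability of the final answer given the trace, so it does not cover averaged token scores or reward models. It is a different assumption from uniform errors, and neither implies the other.

With asymmetric errors, the uniform prior is a real restriction. On questions where a model is biased enough to violate the moment condition of Proposition 7, the certificate does not apply. Theorem 2(b) determines the weight only below $1/2$. When $\Delta$ is unknown, Theorem 3(b) has an extra factor $L$ inside the logarithm, which we have not shown to be necessary.

## A Full Proof of Lemma 1

**(a)** Since $dP_i=\pi_i\,d\nu$, we have $P_i(\pi_i=0)=0$ and

$$\mathbb E_ir_j=\int_{\{\pi_i>0\}}\pi_j\,d\nu\le1 .$$

Summing over $j$ gives $\mathbb E_i[1/\pi_i]\le K$. Also $\mathbb E_i\sqrt{r_j}=1-H_{ij}$. The last identity in (1) now follows from

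$$2(1-\sqrt u)=(1-u)+(1-\sqrt u)^2. \tag{4}$$

**(b)** Use the vectors in the support of $\Lambda$ as traces, and set $P_j(p)=\Lambda(p)p_j/p_i$. Put any remaining mass of $P_j$ on a new trace that only $j$ can produce. Then $P_i=\Lambda$, and the posterior at trace $p$ is $p$. If all the inequalities are equalities, no new traces are needed, and positive vectors give full support. ∎

## B Full Proof of Theorem 2

**(a)** All coordinates of $\pi$ are positive almost surely. By (2), the nonpositive variable $\mathbf 1\{R=a\}w^\star(C)$ has mean $\mathbb E_i\log\pi_a\in[-\infty,0]$. For $a=i$, this mean is at least $-\log K$, by (1) and Jensen's inequality. Hence

$$\mu_{ij}(w^\star)=\mathbb E_i\log(\pi_i/\pi_j)=\mathrm{KL}(P_i\|P_j).$$

The strong law, which also applies to nonpositive variables with mean $-\infty$, gives the second claim.

**(b)** Put $h(c)=cw(c)$, so that $\mu_{12}(w)=\mathbb E_1[h(\pi_1)-h(\pi_2)]$. Suppose this is nonnegative for every full-support structure with three traces.

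*Step 1 (test structures).* For $x,y\in(0,1/2)$, let $p(x,y)$ have first two coordinates $x,y$, with the remaining mass divided equally among the other candidates. Fix $0<y<x<1/2$ and $0<y'<x'<1/2$. For small $\eta>0$ and $u\in(0,1/2)$, let $\Lambda$ put

- mass $\eta/(1-y/x)$ on $p(x,y)$;
- mass $\eta/(x'/y'-1)$ on $p(y',x')$;
- the remaining mass on $p(u,u)$.

Then $\mathbb E_\Lambda[p_2/p_1]=1-\eta+\eta=1$. For $j\ge3$, the mean $\mathbb E_\Lambda[p_j/p_1]$ does not depend on $j$ and is continuous in $u$. It tends to infinity as $u\to0$. For small $\eta$, its limit as $u\to1/2$ is below one. Choose $u$ so that it equals one.

The construction in Lemma 1(b) gives a full-support structure with three traces. Its drift is nonnegative, so

$$\frac{h(x)-h(y)}{1-y/x}\ \ge\ \frac{h(x')-h(y')}{x'/y'-1}.$$

*Step 2 (solving the inequality).* The two pairs were arbitrary. Thus some real $\alpha$ lies between the supremum of the right side and the infimum of the left side. For all $0<y<x<1/2$,

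$$\alpha(1-y/x)\le h(x)-h(y)\le\alpha(x/y-1).$$

Since $x/y-1>1-y/x$, we have $\alpha\ge0$. Divide $[y,x]$ into $n$ intervals of equal endpoint ratio and sum these inequalities:

$$\alpha n\big(1-(y/x)^{1/n}\big)\le h(x)-h(y)\le\alpha n\big((x/y)^{1/n}-1\big).$$

Letting $n\to\infty$ gives $h(x)-h(y)=\alpha\log(x/y)$. ∎

## C Full Proof of Theorem 3

### C.1 Two lemmas

**Lemma 9 (Truncation).** *Let $\epsilon>0$. For $x\ge0$ and $y>0$,*

$$f_\epsilon(x)-g_\epsilon(y)\le x/y. \tag{5}$$

*For $x>0$, $y\ge0$, and $r=y/x$,*

$$f_\epsilon(x)-g_\epsilon(y)-1\ \ge\ (1-r)+\tfrac12(1-\sqrt r)^2-\frac{3\epsilon}{x\vee\epsilon}. \tag{6}$$

*Proof.* We start with (5). If $x\ge\epsilon$, the left side is at most $1+\log(x/y)\le x/y$. If $x<\epsilon$ and $y\le\epsilon$, it equals $x/\epsilon\le x/y$. If $x<\epsilon<y$, then

$$\frac x\epsilon-\frac xy=\frac x\epsilon\Big(1-\frac\epsilon y\Big)\le1-\frac\epsilon y\le\log\frac y\epsilon .$$

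For (6), the inequality $-\log u\ge2(1-\sqrt u)$ and (4) give

$$-\log u\ge(1-u)+(1-\sqrt u)^2. \tag{7}$$

If $x\ge\epsilon$, the left side of (6) is $-\log u$, where $u=(y\vee\epsilon)/x\in[r,r+\epsilon/x]$. Moreover,

$$(1-\sqrt r)^2\le2(1-\sqrt u)^2+2(\sqrt u-\sqrt r)^2\le2(1-\sqrt u)^2+2(u-r).$$

By (7), $-\log u\ge(1-r)+\frac12(1-\sqrt r)^2-2\epsilon/x$, as required.

If $x<\epsilon$, then $f_\epsilon\ge0$ shows that the left side is at least $-1-\log_+r$. For $r\ge1$, apply (7) with $u=r$. For $r<1$, the right side of (6) is at most $-3/2$. ∎

Since $0\le f_\epsilon(c)\le c/\epsilon$ and $0\le g_\epsilon(c)\le c/(e\epsilon)$, the increments (3) satisfy $|Y|\le1/\epsilon$ for $\epsilon\le1/2$. Every factor in Algorithm 1 therefore lies in $[1/2,3/2]$.

**Lemma 10 (Betting).** *Let the reports be i.i.d. Run Algorithm 1 with any increments that are functions of the current report and satisfy $|Y^{a,j}(\epsilon)|\le1/\epsilon$. Stop when a seen answer passes the test against every other candidate in $[K]$.*

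*(a) If $\mathbb EY^{a,i}(2^{-k})\le0$ for all $a\ne i$ and $k\ge1$, an answer other than $i$ is returned with probability at most $\delta$.*

*(b) If $\mathbb P(R=i)>0$ and some $k\ge1$ satisfies $\mathbb EY^{i,j}(2^{-k})>0$ for all $j\ne i$, the algorithm stops almost surely.*

*Proof.* (a) Fix $n,k,l$. Condition on the history up to the appearance of the $n$-th distinct answer $a$, on the event that it appears and differs from $i$. The subsequent product for $(a,i,k,l)$ is a nonnegative supermartingale starting at one.

Such a process ever reaches $x$ with probability at most $1/x$ (Ville, 1939). It therefore reaches $1/(\delta\omega_n\omega_k\omega_l)$ with probability at most $\delta\omega_n\omega_k\omega_l$. Returning an answer other than $i$ requires one of these crossings. Sum over $n,k,l$ and use $\sum_n\omega_n=1$.

(b) For $|x|\le1/2$, we have $\log(1+x)\ge x-x^2$. Hence, for large $l$, $\mathbb E\log(1+2^{-k-l}Y^{i,j}(2^{-k}))>0$ for every $j\ne i$. Answer $i$ eventually appears, and the strong law sends these finitely many products to infinity. ∎

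### C.2 Error control

For $a\ne i$, equations (2), (5), and (1) give

$$\mathbb E_iY^{a,i}(\epsilon)=\mathbb E_i[f_\epsilon(\pi_a)-g_\epsilon(\pi_i)]-1\le\mathbb E_ir_a-1\le0 .$$

Lemma 10(a) proves part (a).

### C.3 Number of calls

Choose $k$ such that $\epsilon=2^{-k}\in[\Delta/(16\kappa),\Delta/(8\kappa))$. The definition of $\kappa$ gives

$$\mathbb E_i\frac1{\pi_i\vee\epsilon}\le\kappa. \tag{8}$$

Fix $j\ne i$, and write $Y=Y^{i,j}(\epsilon)$ and $H=H_{ij}\ge\Delta$.

**Step 1 (mean).** By (2), (6), (1), and (8),

$$\mathbb E_iY\ge(1-\mathbb E_ir_j)+\tfrac12\mathbb E_i(1-\sqrt{r_j})^2-3\epsilon\kappa\ \ge\ H-\tfrac38\Delta\ \ge\ H/2 .$$

**Step 2 (second moment).** Put $v(x)=f_\epsilon(x)^2/x$ and $v(0)=0$. We claim that

$$v(x)\le\frac2\epsilon\qquad\text{and}\qquad v(x)\le L^2\Big(\kappa+\frac1{x\vee\epsilon}\Big). \tag{9}$$

For $x\le\epsilon$, we have $v(x)=x/\epsilon^2\le1/\epsilon$. On $[\epsilon,\infty)$, the function $v$ has its maximum $4/(e\epsilon)$ at $e\epsilon$ and decreases afterwards. For $\epsilon<x\le1/\kappa$, we have $f_\epsilon(x)\le L$. For $x>1/\kappa>8\epsilon$, we have $v(x)\le v(1/\kappa)\le\kappa L^2$. This proves (9).

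Equations (8) and (9) give $\mathbb E_iv(\pi_i)\le2\kappa L^2$. On $\{r_j\ge1/4\}$, we have $\pi_j\vee\epsilon\ge(\pi_i\vee\epsilon)/4$, so this event contributes at most $5\kappa L^2$ to $\mathbb E_iv(\pi_j)$. By (1),

$$\mathbb P_i(r_j<1/4)\le4\,\mathbb E_i(1-\sqrt{r_j})^2\le8H .$$

This complementary event contributes at most $16H/\epsilon\le256\kappa H/\Delta$. Using $\mathbb E_iY\ge0$, $g_\epsilon\le f_\epsilon$, and $L^2>14$, we obtain

$$\mathbb E_iY^2\le\mathbb E_i(Y+1)^2\le\mathbb E_i[v(\pi_i)+v(\pi_j)]\le7\kappa L^2+\frac{256\kappa H}{\Delta}\le VH,$$

where $V=32\kappa L^2/\Delta$.

**Step 3 (one stake for all rivals).** Choose $l$ such that $\lambda=2^{-k-l}\in(1/(16V),1/(8V)]$. Then $l\ge1$ and $2^l\le64L^2$. For $x\ge-1/2$, we have $(1+x)^{-1}\le1-x+2x^2$. Therefore

$$\mathbb E_i\frac1{1+\lambda Y}\le1-\frac{\lambda H}2+2\lambda^2VH\le e^{-\rho},\qquad\text{where }\rho=\frac{\lambda\Delta}4\ge\frac{\Delta^2}{2048\,\kappa L^2}. \tag{10}$$

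**Step 4 (union over rivals).** Condition on the history up to $T_i$. Put

$$B=\frac1{\delta\omega_{n_i}\omega_k\omega_l},\qquad D_n^j=\prod_{t=T_i+1}^{T_i+n}\big(1+\lambda Y_t^{i,j}(\epsilon)\big)^{-1}.$$

If $n\ge k+l$ and $\tau>T_i+n$, then $\max_{j\ne i}D_n^j>1/B$. By (10), this maximum has mean at most $Ke^{-\rho n}$.

There is also a bound independent of $K$. A rival that is not reported in these $n$ calls has $D_n^j=D_n^\bot$. Hence

$$\max_{j\ne i}D_n^j\le D_n^\bot+\sum_{t=T_i+1}^{T_i+n}\sum_{j\ne i}\mathbf 1\{R_t=j\}D_n^j .$$

Since $D_n^\bot\le D_n^j$ for every rival, the first term has mean at most $e^{-\rho n}$. In each other term, bound the factor at time $t$ by 2 and use independence of the remaining factors. As $e^\rho\le3/2$, the total mean is at most

$$e^{-\rho n}+2ne^{-\rho(n-1)}\le4ne^{-\rho n}\le(4/\rho)e^{-\rho n/2}.$$

Let $N=\min\{K,4/\rho\}$. For $n\ge k+l$, Markov's inequality bounds the conditional probability of $\tau>T_i+n$ by $BNe^{-\rho n/2}$. Summing the tail probabilities gives

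$$\mathbb E_i\tau\le\mathbb E_iT_i+k+l+1+\frac2\rho\big(1+\mathbb E_i\log(BN)\big). \tag{11}$$

**Step 5 (first appearance).** By (8) and Markov's inequality, $\pi_i>1/(2\kappa)$ with probability at least $1/2$. Thus $\mathbb P_i(R=i)=\mathbb E_i\pi_i\ge1/(4\kappa)$, and $\mathbb E_iT_i\le4\kappa$.

Now $n_i\le T_i$, $k\le\log_2(16\kappa/\Delta)$, and $l\le\log_2(64L^2)$. Jensen's inequality gives $\mathbb E_i\log B=O(\log(\kappa L/\delta))$. By (10), $\log N=O(\log(L\min\{K,\kappa/\Delta\}))$. Since $\kappa\le\min\{K,\kappa/\Delta\}$, substitution in (11) proves part (b).

For part (c), take $\kappa=K$, keep only the pair $(k,l)$ chosen above, and replace $\omega_k\omega_l$ by one. The error proof is unchanged. Now $B\le K(K+1)/\delta$, so (11) gives the claim. ∎

## D Full Proof of Theorem 4

**Step 1 (construction).** Let $d=2\lfloor K/3\rfloor$ and $\mathcal G=[d]$. Then $d\ge2$, $d\ge2K/5$, and $K-d\ge d/2$. Define

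$$n=\lfloor\log_2(1/\Delta)\rfloor-10,\qquad\theta=\frac{36\Delta}n,\qquad p_{\rm lo}=\frac{2^{-n}}{16},\qquad p_{\rm hi}=1-p_{\rm lo}-n\theta .$$

Since $\Delta\le2^{-11}$, we have

$$n\ge\max\{1,\tfrac1{12}\log_2(1/\Delta)\},\qquad n\theta\le p_{\rm lo}\le\tfrac1{32},\qquad p_{\rm hi}\ge\tfrac12 .$$

Put $c_k=2^{-k}/d$ for $0\le k\le n$. We specify each trace $z$ by its posterior $\pi(z)$ and its total likelihood $\nu(z)$, so that $P_a(z)=\nu(z)\pi_a(z)$.

| Trace | Posterior of $a\in\mathcal G$ | $\nu(z)$ |
|---|---|---|
| hi | $c_0$ | $p_{\rm hi}/c_0$ |
| $(k,F)$, for $1\le k\le n$ and $F\subset\mathcal G$ of size $d/2$ | $c_{k-1}$ if $a\in F$, otherwise $c_k$ | $2\theta\big/\big(3c_k\binom d{d/2}\big)$ |
| lo | $c_n$ | $p_{\rm lo}/c_n$ |

The candidates outside $\mathcal G$ share the remaining posterior mass equally. Each receives at most $2/d$, and receives zero at the trace hi.

For $i\in\mathcal G$, the traces at level $k$ have total probability $\theta$. Thus $P_i$ has mass $p_{\rm hi}+n\theta+p_{\rm lo}=1$. For $j\notin\mathcal G$, the listed traces have total mass at most

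$$\frac2d\left(\sum_{k=1}^n\frac{2\theta}{3c_k}+\frac{p_{\rm lo}}{c_n}\right)\le\Big(\frac83\theta+2p_{\rm lo}\Big)2^n\le\frac7{24}<\frac12 .$$

Put the remaining mass of $P_j$ on a trace that only $j$ can produce.

**Step 2 (separation).** If $j\notin\mathcal G$, its private trace and the Cauchy–Schwarz inequality give $H_{ij}\ge1-2^{-1/2}>\Delta$ for all $i\ne j$.

If $i\ne j$ both lie in $\mathcal G$, a fraction $d/(2(d-1))\ge1/2$ of the sets $F$ contains exactly one of them. Hence

$$H_{ij}=\frac12\sum_z\Big(\sqrt{P_i(z)}-\sqrt{P_j(z)}\Big)^2\ge\frac n4\cdot\frac{2\theta}3(\sqrt2-1)^2\ge\frac{n\theta}{36}=\Delta .$$

**Step 3 (cancellation in the reports).** Under truth $i\in\mathcal G$, the report law is

$$Q_i(a,c)=c\,P_i(\pi_a=c).$$

For $a\notin\mathcal G$, this does not depend on $i$, because $\pi_a$ depends only on the level of the trace.

For $a\in\mathcal G$, let $\phi$ be the probability that $a\in F$, given a level $k\in[n]$. It equals $2/3$ for $a=i$. By symmetry, it equals $(d/2-2/3)/(d-1)\in[1/3,1/2)$ for $a\ne i$. Therefore

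$$P_i(\pi_a=c_k)=\begin{cases}p_{\rm hi}+\theta\phi,&k=0,\\ \theta(1-\phi)+\theta\phi=\theta,&0<k<n,\\ p_{\rm lo}+\theta(1-\phi),&k=n.\end{cases}$$

So, for distinct $i,j\in\mathcal G$, the law $Q_j$ is obtained from $Q_i$ by two exchanges of mass. One exchanges $(i,c_0)$ with $(j,c_0)$, and the other exchanges $(i,c_n)$ with $(j,c_n)$.

Exchanging masses $x>y$ contributes $(x-y)\log(x/y)\le(x-y)^2/y$ to the divergence. The two values of $\phi$ differ by at most $1/3$, so

$$\mathrm{KL}(Q_i\|Q_j)\le\frac{\theta^2}9\Big(\frac{c_0}{p_{\rm hi}}+\frac{c_n}{p_{\rm lo}}\Big)\le\frac{2\theta^2}d. \tag{12}$$

**Step 4 (change of measure).** We may assume that every $\mathbb E_i\tau$ is finite. The laws $Q_i$, $i\in\mathcal G$, are mutually absolutely continuous. For i.i.d. observations from such laws, an almost surely finite stopping time $\tau$, and any event $E$ determined by time $\tau$,

$$\mathbb E_i[\tau]\,\mathrm{KL}(Q_i\|Q_j)\ge\mathrm{kl}\big(\mathbb P_i(E),\mathbb P_j(E)\big),$$

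where $\mathrm{kl}$ is binary relative entropy (Kaufmann et al., 2016, Lemma 1).

Take $E=\{\hat I=i\}$ and average over ordered pairs of distinct elements of $\mathcal G$. Let $\bar\tau$, $p$, and $q$ be the averages of $\mathbb E_i\tau$, $\mathbb P_i(E)$, and $\mathbb P_j(E)$. The average error over $\mathcal G$ is at most $\delta'=5\delta/2\le1/4$. Hence $p\ge3/4$ and $q\le1/x$, where $x=(d-1)/\delta'\ge4$. Joint convexity of $\mathrm{kl}$ and (12) give

$$\frac{2\theta^2}d\,\bar\tau\ \ge\ \mathrm{kl}(p,q)\ \ge\ p\log\frac1q-\log2\ \ge\ \frac14\log x .$$

Since $d-1\ge K/5$, we have $x^3\ge16x\ge K/\delta$. Consequently,

$$\frac1K\sum_i\mathbb E_i\tau\ \ge\ \frac25\bar\tau\ \ge\ \frac{d\,n^2}{60\,(36\Delta)^2}\log\frac K\delta .$$

The bounds $d\ge2K/5$ and $n\ge\frac1{12}\log_2(1/\Delta)$ complete the proof. ∎

## E Full Proof of Theorem 5

It suffices to construct a structure in which $P_1\ne P_j$ for all $j\ne1$, and in which the report law under truth 1 is invariant under exchanging labels 1 and 2. Relabeling that structure gives the second one.

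**(a)** Use Table 1. Under truth 1, the reports $(1,1/2)$, $(2,1/2)$, and $(3,3/5)$ have probabilities $2/5$, $2/5$, and $1/5$. For $K>3$, give each additional candidate its own private trace.

**(b)** Write $N(p)=\sum_ap_a^\beta$. The function $x^\beta$ is strictly convex or strictly concave. We can therefore name the pairs $(1/4,1/4)$ and $(1/8,3/8)$ as $u$ and $u'$, in an order for which $N(u)>N(u')$.

Take $x>y>0$ with $x+y=1/2$, and set

$$p=(x,y,u),\qquad p'=(y,x,u'),\qquad p''=(1/2,1/2,0,0).$$

Pad these vectors with zeros if $K>4$. For $x$ sufficiently close to $1/4$, we have $N(p)/N(p')\ge x/y$. Let $\Lambda$ put mass $\eta N(p)$ on $p$, mass $\eta N(p')$ on $p'$, and the remainder on $p''$. For $\pi\sim\Lambda$,

$$\mathbb E[\pi_2/\pi_1]-1=\eta(x-y)\Big(\frac{N(p')}y-\frac{N(p)}x\Big)\le0 .$$

For small $\eta>0$, we also have $\mathbb E[\pi_j/\pi_1]\le1$ for $j\ge3$. Lemma 1(b) gives a structure. The trace $p$ shows that $P_1\ne P_2$, and $p''$ shows that $P_1\ne P_j$ for $j\ge3$.

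Under truth 1, the reports $(1,x)$ and $(2,x)$ each have probability $\eta x^\beta$. The reports $(1,y)$ and $(2,y)$ each have probability $\eta y^\beta$. The trace $p''$ treats labels 1 and 2 equally. The report law is therefore invariant under their exchange. ∎

## F Full Proof of Theorem 6

For $a\ne i$, we have $1-\pi_a\ge\pi_i$. Hence, for any decoder,

$$O_a\le\mathbb E_i\frac{\pi_a}{1-\pi_a}\le\mathbb E_ir_a\le1. \tag{13}$$

**(a)** Run Algorithm 1 with the increments

$$Y^{a,j}(\epsilon)=\mathbf 1\{R=a\}\min\Big\{\frac C{1-C},\frac1\epsilon\Big\}-1,$$

which do not depend on $j$. By (13) and Lemma 10(a), this rule is $\delta$-safe. If $O_i>1$, monotone convergence gives $\mathbb E_iY^{i,j}(2^{-k})>0$ for large $k$. Lemma 10(b) then applies.

**(b)** Let $Q$ be the report law. By (13) and the hypothesis, $O_a\le1$ for every $a\in[K]$. In particular, $C<1$ almost surely.

Add a candidate $*$, and use pairs $(r,c)\in[K]\times(0,1]$ as traces. Let $P'_*=Q$. For $a\in[K]$, let $P'_a$ consist of the measure

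$$\mathbf 1\{r=a\}\,\frac c{1-c}\,Q(dr,dc)$$

together with mass $1-O_a$ at $(a,1)$. These are probability measures.

At a trace $(a,c)$ with $c<1$, only $a$ and $*$ have positive likelihood, in the ratio $c:(1-c)$. At $(a,1)$, only $a$ does. The posterior of $a$ at $(a,c)$ is therefore $c$.

The decoder that outputs the first coordinate satisfies Assumption 3. Under truth $*$, its reports have law $Q$ and the answer $i$ is wrong. Thus every $\delta$-safe rule returns $i$ with probability at most $\delta$ under $Q$. ∎

## G Full Proof of Proposition 7

**(a)** Let $\tilde g=sg_\epsilon$ and $\tilde f(x)=\tilde g(x)+\min\{1,x/\epsilon\}$. The increments still satisfy $|Y|\le1/\epsilon$. Moreover,

$$\tilde g(x)=g_{\epsilon^s}(x^s),\qquad0\le\tilde f(x)\le f_{\epsilon^s}(x^s),$$

with equality in the last bound when $x\ge\epsilon$. By (5), $\tilde f(x)-\tilde g(y)\le(x/y)^s$. Lemma 10(a) gives the error bound.

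The proof of (6) used only $f_\epsilon\ge0$ when $x<\epsilon$, so it also applies to $\tilde f$ and $\tilde g$ after taking $s$-th powers. With $r=(q_j/q_i)^s$, it yields

$$\mathbb EY^{i,j}(\epsilon)\ge(1-\mathbb Er)+\tfrac12\mathbb E(1-\sqrt r)^2-3\,\mathbb E\min\{1,(\epsilon/q_i)^s\}.$$

The first term is nonnegative, and the second is positive when $\mathbb P(q_j\ne q_i)>0$. The third tends to zero with $\epsilon$, by dominated convergence. Lemma 10(b) gives almost sure stopping.

If $q\propto\pi^\beta$ and $s\beta\le1$, then $\mathbb E_i[(q_j/q_i)^s]=\mathbb E_i[r_j^{s\beta}]\le1$, by (1) and Jensen's inequality.

**(b)** Fix $i,j$, and put $M=\mathbb E[q_j/q_i\mid X]$. Calibration of $q$ gives

$$\mathbb E[\mathbf 1\{I=i\}M]=\mathbb E[\mathbf 1\{I=i\}\,q_j/q_i]=\mathbb Eq_j=1/K .$$

Conditional independence gives $\mathbb E[\bar q_j/\bar q_i\mid X]=M^2$. The same calculation for $\bar q$ shows that $\mathbb E[\mathbf 1\{I=i\}M^2]=1/K$. Hence $\mathbb E[\mathbf 1\{I=i\}(M-1)^2]=0$, so $M=1$ almost surely on $\{I=i\}$. ∎

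## H Full Proof of Proposition 8

Write $K=2n$, and label the candidates $(a,\sigma)\in[n]\times\{-1,1\}$. A trace is a vector $\xi\in\{-1,1\}^n$. Define

$$M_a(\xi)=\frac{\xi_1+\dots+\xi_a}{n+1},\qquad P_{(a,\sigma)}(\xi)=2^{-n}\big(1+\sigma M_a(\xi)\big).$$

These distributions are distinct and strictly positive. The posterior is $\pi_{(a,\sigma)}=(1+\sigma M_a)/K$. Under truth $(a,\sigma)$, the signs $\xi_{a+1},\dots,\xi_n$ are fair and independent of $\xi_1,\dots,\xi_a$. Hence, for $b>a$,

$$\mathbb E\big[\pi_{(b,\sigma)}\mid\xi_1,\dots,\xi_a\big]=\pi_{(a,\sigma)}, \tag{14}$$

and the conditional law of $\pi_{(b,\sigma)}$ is nondegenerate.

**(a)** By (14), the $n-a+1$ answers $(b,\sigma)$ with $b\ge a$ are sampled with equal probability. By symmetry, SC returns the truth with probability at most $1/(n-a+1)$. Averaging over the truth gives at most $(1+\log n)/n$.

**(b)** Let $h(c)=cw(c)$ be strictly convex. For $a<n$, equation (14) and Jensen's inequality give

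$$\mathbb E\,h(\pi_{(a+1,\sigma)})>\mathbb E\,h(\pi_{(a,\sigma)}).$$

By (2) and the strong law, the rival $(a+1,\sigma)$ eventually stays ahead of the truth. Only two of the $K$ truths have $a=n$, so the limiting accuracy is at most $2/K$.

For CGES,

$$h''(c)=\frac1c+\frac1{1-c}+\frac1{(1-c)^2}>0 .$$

The functions $c^2$ and $ce^{c/T}$, for $T>0$, are also strictly convex.

**(c)** All separations are positive, so Theorem 3 applies. ∎
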